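# The number of projections needed to solve a finite family of variational inequalities on one set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified subgradient extragradient method of Kheawborisut and Kangtunyakarn treats $N$ variational inequalities that have a common feasible set $C$ and a common solution. It uses a single projection onto $C$ per iteration. We determine, up to absolute constants, how much can be gained by sharing projections in this way.

We consider deterministic methods in Hilbert spaces of unrestricted dimension, with a budget of $T\le N/8$ projections. The problems are normalized and have a solution whose norm and operator values are at most $R$. For inverse strongly monotone mappings, all of which may be evaluated at $T$ points, the optimal worst-case value of the largest natural residual has order $R\min\{1,N^{1/2}T^{-3/4}\}$. If the mappings are completely known, or are gradients, the order is $R\min\{1,N^{1/2}T^{-1}\}$. For monotone Lipschitz mappings it is $R$.

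A small fixed accuracy therefore costs $\Theta(N^{2/3})$, $\Theta(N^{1/2})$ and $\Omega(N)$ projections, respectively. The original method needs $\Omega(N)$ for every admissible choice of its parameters. The lower bounds hold with $C$ a linear subspace and use no span assumption.

**Keywords:** Common solutions of variational inequalities; Inverse strongly monotone mapping; Projection complexity; Lower bound; Half-space

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. For $A:H\to H$ put
$$VI(C,A)=\{x\in C:\langle Ax,z-x\rangle\ge0\ \text{ for all } z\in C\}.$$
Given mappings $A_1,\dots,A_N$, we look for a point of $\Gamma=\bigcap_{i=1}^N VI(C,A_i)$, which is assumed nonempty. Accuracy is measured by the natural residuals
$$r_i(x)=\|x-P_C(x-A_ix)\|,\qquad r(x)=\max_{1\le i\le N}r_i(x).$$

Much of the work on this problem aims to save projections. For one inequality, Korpelevich's method [1] projects twice per iteration. In 2011, Censor et al. [2] replaced one of the two projections by a projection onto a half-space. In 2012, Censor et al. [3] solved families of monotone inequalities, with separate projections for each member.

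In 2021, Kheawborisut and Kangtunyakarn [4] made one projection serve the whole family. For inverse strongly monotone mappings and positive weights $a_i$ with sum one, $\Gamma=VI(C,A)$ holds with $A=\sum_i a_iA_i$. They used this identity to prove strong convergence of the scheme
$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ Q_n=\{z:\langle x_n-\lambda Ax_n-y_n,\,y_n-z\rangle\ge0\},\\ x_{n+1}=\alpha_nu+\beta_nP_{Q_n}(x_n-\lambda Ay_n)+\gamma_nGx_n,\end{cases}\tag{1}$$
where $\alpha_n+\beta_n+\gamma_n=1$ and the nonexpansive mapping $G$ encodes two variational inclusions.

This suggests a question: *can $N$ inequalities be solved with far fewer than $N$ projections in total?* Scheme (1) cannot do so, because some weight is at most $1/N$ (Example 5.1). We show that other methods can, and we find the limit. In the model of Definition 2.2, with $T\le N/8$ projections, the optimal worst-case value of $r/R$ has the following order.

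| Mappings | Access to the mappings | Optimal order |
|---|---|---|
| inverse strongly monotone | values at $T$ points | $\min\{1,\sqrt N/T^{3/4}\}$ |
| inverse strongly monotone | complete | $\min\{1,\sqrt N/T\}$ |
| gradients of smooth convex functions | either | $\min\{1,\sqrt N/T\}$ |
| monotone and Lipschitz | either | $1$ |

The first row corresponds to methods whose iterations cost as much as those of (1). The last row shows that the saving disappears when inverse strong monotonicity is weakened to the assumptions of [1, 2].

The closest quantitative results that we know concern other problems.

- Halpern's iteration has the optimal residual rate for one nonexpansive or inverse strongly monotone mapping [5–7]. Applied to the mean of the $A_i$, it gives $r=O(R\sqrt{N/T})$, which is trivial for $T\le N$.
- Finite-sum lower bounds [8, 9] count component evaluations and measure accuracy only for the mean.
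- Thekumparampil et al. [10] count projections separately from evaluations, for one convex objective.
- For unconstrained convex objectives with a common minimizer and known optimal values, there are rates independent of $N$ [11].

To our knowledge, the lower bounds in the table and the upper bound in its first row are new. The upper bound for gradients follows directly from the accelerated gradient method.

Our main tool is an adaptive construction of the set $C$ (Lemma 2.7). It follows the resisting oracle principle of Nemirovsky and Yudin [12]. We combine it with a shift operator of the kind used in [7] and a trace argument familiar from compressed sensing [13]. Our first algorithm borrows bisection from group testing [14]. The second restarts the Halpern form of Douglas–Rachford splitting [15] with growing steps, in the spirit of the acceleration in [16].

## 2 Preliminaries

We use standard facts on projections, resolvents and convex functions from [17]. In particular,
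$$\langle x-P_Cx,\,P_Cx-z\rangle\ge0\qquad(x\in H,\ z\in C).\tag{2}$$
We normalize the constants of the mappings to one and take the origin as the starting point.

**Definition 2.1** We consider three classes of mappings $A:H\to H$:

- mon, the monotone $1$-Lipschitz mappings;
- ism, the $1$-inverse strongly monotone mappings, for which $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$;
- grad, the $1$-Lipschitz gradients of convex functions.

One has $\mathrm{grad}\subset\mathrm{ism}\subset\mathrm{mon}$, and each class is convex. A problem $(C,A_1,\dots,A_N)$ has *size at most $R$* if some $x^*\in\Gamma$ satisfies $\|x^*\|\le R$ and $\|A_ix^*\|\le R$ for all $i$.

**Definition 2.2** A *$(T,K)$-method* is a deterministic procedure that knows $H$, $N$ and $R$. In any adaptive order, it makes at most $T$ *projections* $y\mapsto P_Cy$ and at most $K$ *rounds* $q\mapsto(A_1q,\dots,A_Nq)$. It then returns a point $\hat x\in H$. All other computation is free. The value $K=\infty$ means that the mappings are given to the method in full.

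For a class $\mathcal A$, let $\mathcal E_{\mathcal A}(N,T,K)$ be the supremum over Hilbert spaces $H$ of
$$\inf_{(T,K)\text{-methods}}\ \ \sup_{\text{problems in }\mathcal A\text{ of size at most }R}\ \frac{r(\hat x)}{R}.$$

Replacing $C$ by $C/R$ and $A_i$ by $A_i(R\,\cdot)/R$ shows that this number does not depend on $R$. It is at most $3$, since $r_i$ is $3$-Lipschitz and the method may return $0$.

If $C$ is a closed linear subspace, then $x^*\in\Gamma$ means that $x^*\in C$ and $A_ix^*\perp C$ for all $i$. In that case
$$r_i(x)\ge\|P_CA_ix\|\ge\frac{\langle A_ix,d\rangle}{\|d\|}\qquad(x\in H,\ 0\ne d\in C).\tag{3}$$

**Lemma 2.3** ([5]) *Let $V:H\to H$ be nonexpansive with a fixed point $w^*$, and let $w_{k+1}=\frac1{k+2}w_0+\frac{k+1}{k+2}Vw_k$. Then, for all $k\ge0$,*
$$\|w_k-w^*\|\le\|w_0-w^*\|,\qquad\|w_k-Vw_k\|\le\frac{2\|w_0-w^*\|}{k+1}.$$

**Lemma 2.4** ([18]; see [19] for Hilbert spaces) *Let $f$ be convex with a $1$-Lipschitz gradient, and let $x^*$ minimize $f$ over $C$. Started at $0$, the accelerated projected gradient method uses $T$ gradients and $T$ projections to find $x\in C$ with $f(x)-f(x^*)\le2\|x^*\|^2/(T+1)^2$.*

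**Lemma 2.5** *Let $B\in\mathrm{ism}$, $x^*\in VI(C,B)$ and $\varphi_B(x)=\langle Bx,x-x^*\rangle$. For $x\in H$ put $x^+=P_C(x-Bx)$, $d=x-x^+$ and $a=Bx-Bx^*$. Then:*

(i) $\|x-x^*\|^2-\|x^+-x^*\|^2\ge\|a\|^2+\|d-a\|^2$;

(ii) $\varphi_B(x^+)\le\|d\|\,\|x^+-x^*\|$;

(iii) *if $x\in C$, then $\|a\|^2\le\varphi_B(x)$ and $\|d\|^2\le\|a\|^2+2\langle Bx^*,x-x^*\rangle\le2\varphi_B(x)$.*

*Proof* By (2) and the choice of $x^*$,
$$\langle d,x^+-x^*\rangle\ge\langle Bx,x^+-x^*\rangle\ge\langle a,x^+-x^*\rangle\ge\|a\|^2-\langle a,d\rangle.$$
The left side of (i) equals $\|d\|^2+2\langle d,x^+-x^*\rangle$, so (i) follows.

The first inequality above also gives $\varphi_B(x^+)\le\langle(I-B)x-(I-B)x^+,x^+-x^*\rangle$. Since $I-B$ is nonexpansive, this proves (ii).

For $x\in C$, (2) with $z=x$ yields
$$\|d\|^2\le\langle Bx,d\rangle\le\tfrac12\|a\|^2+\tfrac12\|d\|^2+\langle Bx^*,x-x^*\rangle.$$
Also $\varphi_B(x)\ge\|a\|^2+\langle Bx^*,x-x^*\rangle$, and the last term is nonnegative. This proves (iii). □

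**Lemma 2.6** *A subspace of $\mathbb R^m$ of dimension at least $m/2$ contains a unit vector $\psi$ with $\psi_j\ge1/\sqrt2$ for some $j$.*

*Proof* The orthogonal projection $\Pi$ onto the subspace has trace at least $m/2$. Hence $\Pi_{jj}\ge1/2$ for some $j$. Take $\psi=\Pi e_j/\|\Pi e_j\|$. □

The next lemma tells an adversary how to answer projection queries. The set $C$ will contain the answers $p_t$ and be orthogonal to the differences $y_t-p_t$. For every $i$, the answers leave two incompatible possibilities open: a vector $e_i+v_i$ may be normal to $C$, or a vector $e_i+z_i$ may lie in $C$.

**Lemma 2.7** *Let $N,T\ge1$ and $\sigma>0$. Let $E=\mathbb R^N\oplus U\oplus W$ with $\dim U=\dim W=2T+1$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. There is a rule that answers any $y_1,\dots,y_T\in E$ by $p_1,\dots,p_T\in E$, with $p_t$ depending only on $y_1,\dots,y_t$, and finally produces $v_i\in U$ and $z_i\in W$. With $n_t=y_t-p_t$ and $Z\tau=\sum_i\tau_iz_i$, the following hold.*

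(a) *$\langle p_s,n_t\rangle=\langle p_t,e_i+v_i\rangle=\langle n_t,e_i+z_i\rangle=0$ for all $s,t,i$.*

(b) *$\|v_i\|^2\le6\sigma^2$ for all $i$, and $\sum_i\|v_i\|^2\le\sigma^2N$.*

(c) *$Z$ has rank at most $T$, and $\|Z\tau\|\le(2T/\sigma)\|\tau\|_\infty$ for all $\tau\in\mathbb R^N$.*

(d) *There is a set $S$ of at least $N/4$ indices such that $\|z_i\|\le16T/(\sigma N)$ for $i\in S$.*

(e) *Some unit vector $u_*\in U$ is orthogonal to all $y_t$, $p_t$ and $v_i$.*

*Proof* Put $\rho^2=\sigma^2N/(2T)$ and begin with $v_i=z_i=0$. Step $t$ produces $p_t$ and vectors $a^t,b^t\in\mathbb R^N$. It also updates $v_i$ and $z_i$ so that (a) holds for all steps so far.

*The rule.* Call $i$ *open* at step $t$ if $\sum_{s<t}(a_i^s)^2\le\sigma^2$. Let $|\cdot|_t$ be the norm on $\mathbb R^N$ with unit ball
$$B_t=\bigl\{a:\ \|a\|_2\le\rho,\quad|a_i|\le\sigma\text{ for open }i,\quad|a_i|\le\sigma/\sqrt T\text{ for the other }i\bigr\}.$$
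Choose $k\in\operatorname{span}\{p_s:s<t\}$ and $\alpha\in\mathbb R^N$ to minimize the coercive convex function
$$\tfrac12\Bigl\|y_t-k-\sum_i\alpha_i(e_i+z_i)\Bigr\|^2+\tfrac12|\alpha|_t^2.$$
Put
$$\hat p=k+\sum_i\alpha_i(e_i+z_i),\qquad\hat n=y_t-\hat p,\qquad\beta_i=\langle\hat n,e_i+z_i\rangle,\qquad\theta=|\alpha|_t.$$

The optimality conditions say that $\hat n\perp p_s$ for $s<t$ and that $\beta\in\partial(\frac12|\cdot|_t^2)(\alpha)$. Thus $\langle\alpha,\beta\rangle=\theta^2$, and the dual norm of $\beta$ is $\theta$. Write $\alpha=\theta a^t$ and $\beta=\theta b^t$, with $a^t\in B_t$ and $b^t$ in the polar set $B_t^\circ$. If $\theta=0$, take $a^t=b^t=0$.

Since $U\perp W$, we have $\langle e_j+z_j,e_i+v_i\rangle=\delta_{ij}$. Together with (a) for the earlier steps, this gives
$$\hat p\perp n_s\quad(s<t),\qquad\langle\hat p,e_i+v_i\rangle=\theta a_i^t,\qquad\langle\hat p,\hat n\rangle=\theta^2.$$

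Choose unit vectors $u_t\in U$ and $w_t\in W$ orthogonal to $y_1,\dots,y_t$ and to all earlier $u_s,w_s$. They are then orthogonal to $\hat p$, $\hat n$, the earlier $p_s,n_s$, and the current $v_i,z_i$. Set
$$p_t=\hat p-\frac{\theta}{\sqrt2}(u_t+w_t),\qquad v_i\leftarrow v_i+\sqrt2\,a_i^tu_t,\qquad z_i\leftarrow z_i-\sqrt2\,b_i^tw_t.$$
Then $n_t=\hat n+\frac\theta{\sqrt2}(u_t+w_t)$. The earlier relations in (a) are unchanged, and $p_t\perp n_s$ and $n_t\perp p_s$ for $s<t$. Moreover,
$$\langle p_t,n_t\rangle=\theta^2-\theta^2,\qquad\langle p_t,e_i+v_i\rangle=\theta a_i^t-\theta a_i^t,\qquad\langle n_t,e_i+z_i\rangle=\theta b_i^t-\theta b_i^t.$$
This proves (a). For (e), take $u_*\in U$ orthogonal to the $2T$ vectors $y_t,u_t$.

*Proof of (b).* Fix $i$ and consider $\sum_t(a_i^t)^2$. The steps before the last open step contribute at most $\sigma^2$. That step contributes at most $\sigma^2$, and the later steps contribute at most $T\cdot\sigma^2/T$. Hence $\|v_i\|^2=2\sum_t(a_i^t)^2\le6\sigma^2$. Also $\sum_i\|v_i\|^2\le2T\rho^2=\sigma^2N$.

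*Proof of (c).* Each $B_t$ contains the cube $\|a\|_\infty\le\sigma/\sqrt{2T}$. Hence $|\langle b^t,\tau\rangle|\le\sqrt{2T}\,\|\tau\|_\infty/\sigma$. Both claims now follow from $Z\tau=-\sqrt2\sum_t\langle b^t,\tau\rangle w_t$.

*Proof of (d).* Let $O=\{i:\sum_{t\le T}(a_i^t)^2\le\sigma^2\}$. These indices are open at every step, and $|O|\ge N-T\rho^2/\sigma^2=N/2$. Put $\zeta_i=(\sum_t(b_i^t)^2)^{1/2}=\|z_i\|/\sqrt2$. Define $c_i^t=\sigma b_i^t/\zeta_i$ if $i\in O$ and $\zeta_i>0$, and $c_i^t=0$ otherwise.

Then $c^t/(1+\|c^t\|_2/\rho)\in B_t$ and $\sum_t\|c^t\|_2^2\le\sigma^2N$. Therefore
$$\sigma\sum_{i\in O}\zeta_i=\sum_t\langle b^t,c^t\rangle\le T+\frac1\rho\sum_t\|c^t\|_2\le T+\frac{\sigma\sqrt{TN}}{\rho}=(1+\sqrt2)T.$$
So $\sum_{i\in O}\|z_i\|\le4T/\sigma$. At least half of the indices in $O$ satisfy $\|z_i\|\le8T/(\sigma|O|)\le16T/(\sigma N)$. □

*Remark 2.8* If $T\le N/8$, then $\operatorname{rank}Z\le|S|/2$. Lemma 2.6 then gives $\psi\in\mathbb R^N$ and an index $j$ with
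$$\|\psi\|=1,\qquad\operatorname{supp}\psi\subset S,\qquad Z\psi=0,\qquad\psi_j\ge1/\sqrt2.\tag{4}$$
By (a), every $n_t$ is orthogonal to every vector $\tau+Z\tau$. In particular $n_t\perp\psi$.

## 3 Main result

**Theorem 3.1** *Let $1\le T\le N/8$ and $T\le K\le\infty$.*

(i) *The number $\mathcal E_{\rm ism}(N,T,T)$ lies between $\frac1{84}$ and $250$ times $\min\{1,\sqrt N/T^{3/4}\}$.*

(ii) *The numbers $\mathcal E_{\rm ism}(N,T,\infty)$ and $\mathcal E_{\rm grad}(N,T,K)$ lie between $\frac1{252}$ and $64$ times $\min\{1,\sqrt N/T\}$.*

(iii) *The number $\mathcal E_{\rm mon}(N,T,K)$ lies between $\frac13$ and $3$.*

This follows from Theorems 3.2–3.6 below and the bound $\mathcal E\le3$. In proving lower bounds, we may assume that the method uses its whole budget.

**Theorem 3.2** *For $1\le T\le N/8$ and $1\le K<\infty$,*
$$\mathcal E_{\rm ism}(N,T,K)\ge\frac1{84}\min\Bigl\{1,\frac{\sqrt N}{T^{1/2}K^{1/4}}\Bigr\}.$$
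*The bound holds already for affine mappings and linear subspaces $C$.*

*Proof* Take
$$R=21,\qquad\sigma=K^{-1/2},\qquad\gamma=\sqrt6\,\sigma,\qquad\varepsilon^2=\min\{1,\sigma N/T\}.$$
Let $H=E\oplus F\oplus Y$, where $E$ is as in Lemma 2.7, $\dim F=2K$ and $\dim Y=T+K+3$.

*The answers.* When the method asks for the projection of $y_t$, pass $P_Ey_t$ to the rule of Lemma 2.7 and answer $p_t+P_Fy_t$.

When it asks for its $k$th round, at $q_k$, choose a unit vector $f_k\in F$ orthogonal to $q_1,\dots,q_k$ and $f_1,\dots,f_{k-1}$. For index $i$, answer
$$\tfrac12\Bigl(e_i+P_Uq_k+P_Fq_k-\gamma f_1-\sum_{l<k}\langle q_k,f_l\rangle f_{l+1}\Bigr).\tag{5}$$

*The problem.* Let $\hat x$ be the output, and take $\psi$ and $j$ from (4). Choose orthonormal $h',h''\in Y$ orthogonal to all $y_t$, all $q_k$ and $\hat x$. Put $h_i=h'+\varepsilon\psi_ih''$ and define
$$V_ix=\gamma f_1+\sum_{l<K}\langle x,f_l\rangle f_{l+1}-\gamma^{-1}\langle x,f_K\rangle v_i,$$
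$$A_ix=\tfrac12\bigl(e_i+P_Ux+P_Fx-V_ix+\langle h_i,x\rangle h_i\bigr).$$

By Lemma 2.7(b), $\|v_i\|\le\gamma$, so $V_i$ is nonexpansive on $U\oplus F$. Also $\|h_i\|^2\le2$. Thus $A_i$ is an orthogonal sum of three $1$-inverse strongly monotone mappings: $\frac12(I-V_i)$ on $U\oplus F$, the mapping $\frac12\langle h_i,\cdot\rangle h_i$ on $Y$, and a constant on $\mathbb R^N\oplus W$. Hence $A_i\in\mathrm{ism}$.

Let $\tau_i=\varepsilon^2\psi_i^2$, and set
$$x^*=\gamma\sum_{l=1}^Kf_l+h''-\tau-Z\tau,\qquad d=\varepsilon\psi-h',\qquad C=F+\operatorname{span}\{p_1,\dots,p_T,x^*,d\}.$$

*The answers were correct.* We have $q_k\perp f_l$ for $l\ge k$ and $q_k\perp h_i$. So $A_iq_k$ equals (5).

The answer to $y_t$ lies in $C$ and differs from $y_t$ by $n_t+P_Yy_t$. By Lemma 2.7(a), Remark 2.8 and the choice of $h',h''$, this difference is orthogonal to $C$. So the answer equals $P_Cy_t$.

*The point $x^*$ is a common solution.* Direct calculation gives
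$$2A_ix^*=e_i+v_i+\varepsilon\psi_ih_i.$$
This vector is orthogonal to $F$ and to each $p_t$. Its inner product with $x^*$ is $-\tau_i+\varepsilon^2\psi_i^2=0$, and its inner product with $d$ is $\varepsilon\psi_i-\varepsilon\psi_i=0$. Hence $x^*\in\Gamma$.

By Lemma 2.7(d), $\|Z\tau\|\le16\varepsilon^2T/(\sigma N)\le16$. Therefore $\|x^*\|\le\sqrt6+1+1+16<21$. Also $\|A_ix^*\|<3$, so the problem has size at most $21$.

*The output is inaccurate.* Since $\hat x\perp h_j$, we have $\langle A_j\hat x,d\rangle=\varepsilon\psi_j/2$. As $\|d\|\le\sqrt2$, inequality (3) gives $r_j(\hat x)\ge\varepsilon/4=\varepsilon R/84$. □

In the next two theorems the mappings are fixed in advance. Only the set $C$ is hidden from the method.

**Theorem 3.3** *For $1\le T\le N/8$, one has $\mathcal E_{\rm grad}(N,T,\infty)\ge\frac1{252}\min\{1,\sqrt N/T\}$.*

*Proof* Take $R=126$, $\sigma=\min\{1/T,1/\sqrt N\}$ and $\varepsilon=\sigma\sqrt N\le1$.

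*The mappings.* Fix an orthonormal basis of $U$, and write $u^{(k)}$ for the coordinates of $u\in U$. Let
$$H=E\oplus\bigoplus_{i,s,k}\Xi_{i,s,k},\qquad1\le i\le N,\quad s=\pm1,\quad1\le k\le2T+1,$$
where each $\Xi_{i,s,k}$ has dimension $T+1$. Consider the products of second-order cones
$$L_{i,s}=\Bigl\{u+\sum_k\xi_k:\ u\in U,\ \xi_k\in\Xi_{i,s,k},\ su^{(k)}\ge\|\xi_k\|\text{ for all }k\Bigr\},$$
and put
$$A_ix=e_i+\tfrac12\bigl(P_{L_{i,1}}x+P_{L_{i,-1}}x\bigr).$$
The projection onto a closed convex cone is the gradient of half the squared distance to its polar. Hence $A_i\in\mathrm{grad}$.

The projection of $(0,\xi)$ onto the cone $\{(t,\xi'):t\ge\|\xi'\|\}$ is $\frac12(\|\xi\|,\xi)$. So, if $P_Ux=0$ and $x$ has components $\xi_{i,s,k}\in\Xi_{i,s,k}$, then
$$A_ix=e_i+\tilde v_i+\tfrac14\xi_i,\quad\text{where}\quad\xi_i=\sum_{s,k}\xi_{i,s,k},\qquad\tilde v_i^{(k)}=\tfrac14\bigl(\|\xi_{i,1,k}\|-\|\xi_{i,-1,k}\|\bigr).\tag{6}$$

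*Two problems with the same answers.* Answer each query $y_t$ by the point $p_t$ that Lemma 2.7 assigns to $P_Ey_t$. Let $\hat x$ be the output. Take $\psi,j$ from (4) and $u_*$ from Lemma 2.7(e).

Fix $\omega\in\{1,-1\}$ and put $\tilde v_i=v_i+\omega\varepsilon\psi_iu_*$. Choose $\xi_{i,s,k}\in\Xi_{i,s,k}$ orthogonal to all $T$ queries, with norm $4\max\{s\tilde v_i^{(k)},0\}$. This agrees with the notation of (6), and $\|\xi_i\|=4\|\tilde v_i\|$. Define
$$\tau_i=4\|\tilde v_i\|^2=4\|v_i\|^2+4\varepsilon^2\psi_i^2,\qquad x^*_\omega=\sum_i\xi_i-\tau-Z\tau,\qquad d_\omega=\varepsilon\psi-\omega u_*,$$
$$C_\omega=\operatorname{span}\{p_1,\dots,p_T,x^*_\omega,d_\omega\}.$$
By Lemma 2.7(a),(e), Remark 2.8 and the choice of the $\xi_{i,s,k}$, each $y_t-p_t$ is orthogonal to $C_\omega$. The answers are therefore correct for both signs.

By (6), $A_ix^*_\omega=e_i+\tilde v_i+\frac14\xi_i$. This vector is orthogonal to each $p_t$ and to $d_\omega$. Its inner product with $x_\omega^*$ is $-\tau_i+\frac14\|\xi_i\|^2=0$. So $x^*_\omega$ is a common solution on $C_\omega$.

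*The size.* We have $\sum_i\|\tilde v_i\|^2\le\sigma^2N+\varepsilon^2\le2$. Hence $\|\sum_i\xi_i\|<6$, $\|\tau\|\le8$ and $\|A_ix_\omega^*\|<4$. Apply Lemma 2.7(b),(c) to the part $4\|v_i\|^2$ of $\tau_i$, and Lemma 2.7(d) to the part $4\varepsilon^2\psi_i^2$. This gives
$$\|Z\tau\|\le\frac{2T}\sigma\cdot24\sigma^2+4\varepsilon^2\cdot\frac{16T}{\sigma N}=112\,\sigma T\le112.$$
Both problems thus have size at most $126$.

*The output is inaccurate.* The $\mathbb R^N$-component of $A_j\hat x$ is $e_j$. Hence $\langle A_j\hat x,d_1+d_{-1}\rangle=2\varepsilon\psi_j$. For one of the two signs, (3) gives $r_j(\hat x)\ge\varepsilon\psi_j/\sqrt2\ge\varepsilon/2=\varepsilon R/252$. □

**Theorem 3.4** *For $1\le T\le N/2$, one has $\mathcal E_{\rm mon}(N,T,\infty)\ge1/3$.*

*Proof* Let $R=\sqrt2$ and $H=\mathbb R^N\oplus U\oplus U^N$, where $\dim U=T+1$. Define
$$A_i(s,u,\xi)=\bigl(e_i,\ \xi_i,\ (0,\dots,0,-u,0,\dots,0)\bigr),$$
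with $-u$ in position $i$. The linear part is skew and has norm one, so $A_i\in\mathrm{mon}$.

Answer every query by its projection onto the summand $U^N$. By Lemma 2.6, some unit vector $\psi\in\mathbb R^N$ is orthogonal to all queries and has a coordinate $\psi_j\ge1/\sqrt2$. Choose also a unit vector $u_*$ in the summand $U$ that is orthogonal to all queries. For $\omega=\pm1$ put
$$d_\omega=(\psi,-\omega u_*,0),\qquad C_\omega=U^N+\mathbb Rd_\omega,\qquad x^*_\omega=\bigl(0,0,(\omega\psi_iu_*)_i\bigr).$$

The answers are correct for both sets. Since $A_ix^*_\omega=(e_i,\omega\psi_iu_*,0)\perp C_\omega$, both problems have size at most $\sqrt2$. Every output satisfies $\langle A_j\hat x,d_1+d_{-1}\rangle=2\psi_j$. By (3), $r_j(\hat x)\ge1/2>R/3$ for one of the two signs. □

We turn to the upper bounds. The first algorithm solves the mean inequality approximately. It then certifies whole blocks of inequalities with one projection each, and finally repairs the exceptions.

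**Theorem 3.5** *For $1\le T\le N$, one has $\mathcal E_{\rm ism}(N,T,T)\le250\sqrt N/T^{3/4}$.*

*Proof* Take $R=1$, and assume first that $N$ is a power of two. Fix an integer $m$ with $1\le m\le N$, and put
$$\delta=N/m^{3/2},\qquad\nu=64N/(m\delta^2).$$
Then $\sqrt{N\nu}=8m$ and $\delta^{-2}\le m$. Write $A_J=|J|^{-1}\sum_{i\in J}A_i$ and $\varphi_i=\varphi_{A_i}$. Each $\varphi_i$ is nonnegative on $C$.

*Stage 1.* Apply the iteration of Lemma 2.3 to $V=P_C(I-A_{\{1,\dots,N\}})$ from $w_0=0$, and let $x=Vw_{m-1}$. This takes $m$ projections. We have $x\in C$ and $\|x-x^*\|\le1$. By Lemma 2.5(ii),
$$\sum_i\varphi_i(x)\le2N/m.\tag{7}$$

From now on the algorithm stores a *reference point* $c_i$ for some of the indices $i$. Every stored reference will satisfy
$$c_i\in C,\qquad\|c_i-x^*\|\le1,\qquad\varphi_i(c_i)\le\delta.\tag{8}$$
For the analysis, call $i$ *settled* if it has a reference and $\|A_ic_i-A_ix^*\|\le\delta/2$.

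*Stage 2.* Keep $x$ fixed and start with the block $J=\{1,\dots,N\}$. Compute $y_J=P_C(x-A_Jx)$.

- If $|J|\,\|x-y_J\|\le\delta/4$, accept $J$ and set $c_i=y_J$ for all $i\in J$.
- Otherwise reject $J$. If $|J|>1$, treat its two halves in the same way.

For an accepted block, Lemma 2.5(i),(ii) gives $\|y_J-x^*\|\le1$ and $\sum_{i\in J}\varphi_i(y_J)\le\delta/4$. Hence (8) holds.

For a rejected block of size $s$, Lemma 2.5(iii) gives
$$\sum_{i\in J}\varphi_i(x)\ge\frac s2\|x-y_J\|^2>\frac{\delta^2}{32s}.$$
By (7), at most $\min\{N/s,\nu s\}$ blocks of size $s$ are rejected. Summing over powers of two, separately below and above $\sqrt{N/\nu}$, bounds the number of rejected blocks by $4\sqrt{N\nu}=32m$. So this stage takes at most $1+64m$ projections.

Suppose that $\varphi_i(x)\le\delta^2/32$. Then $\{i\}$ is not rejected, so $i$ has a reference. By Lemma 2.5(iii), $\|A_ic_i-A_ix^*\|\le\delta/4+\delta/\sqrt{32}<\delta/2$. By (7), at most $\min\{N,\nu\}\le8m$ indices are left unsettled.

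*Stage 3.* Repeatedly apply the first of the following rules that is applicable. When neither applies, return $x$.

(A) If some $i$ has no reference, or has $\|A_ix-A_ic_i\|>\delta$, compute $x^+=P_C(x-A_ix)$. Set $c_i=x^+$ if $\|x-x^+\|\le\delta$, and otherwise leave $i$ without a reference. Replace $x$ by $x^+$.

(B) If $\langle A_ic_i,x-c_i\rangle>\delta$ for some $i$, replace $x$ by $P_CP_Qx$, where $Q=\{z:\langle A_ic_i,z-c_i\rangle\le0\}$.

By Lemma 2.5(i),(ii), rule (A) does not increase $\|x-x^*\|$ and preserves (8). In rule (B), we have $x^*\in Q$ because $\varphi_i(c_i)\ge0$. Moreover, $\|A_ic_i\|\le\|A_ix^*\|+\|c_i-x^*\|\le2$. Thus $\operatorname{dist}(x,Q)>\delta/2$, and the step lowers $\|x-x^*\|^2$ by more than $\delta^2/4$.

Call a step *large* if it lowers $\|x-x^*\|^2$ by at least $\delta^2/36$. There are at most $36/\delta^2\le36m$ large steps. Each of them unsettles at most one index.

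Any other step uses rule (A), and Lemma 2.5(i) gives
$$\|A_ix-A_ix^*\|<\delta/6,\qquad\|x-x^+\|<\delta/3.$$
Its index $i$ was unsettled before the step, since otherwise $\|A_ix-A_ic_i\|<\delta$. It is settled afterwards, since $\|A_ix^+-A_ix^*\|<\delta/2$. There are therefore at most $8m+36m$ such steps. Stage 3 ends after at most $80m$ projections.

When it ends, $x\in C$ and, for every $i$,
$$\varphi_i(x)=\langle A_ix-A_ic_i,x-x^*\rangle+\langle A_ic_i,x-c_i\rangle+\varphi_i(c_i)\le3\delta.$$
By Lemma 2.5(iii), $r(x)\le\sqrt{6\delta}$.

*The budget.* The algorithm uses at most $145m+1$ projections. It needs $m$ rounds in Stage 1, one at the output of that stage, and one after each later projection. Both counts are at most $147m$.

For general $N$, repeat mappings until their number is a power of two, at most $2N$. If $T\ge147$, take $m=\lfloor T/147\rfloor\ge T/294$. Then
$$\sqrt{6\delta}\le\sqrt{12N}\,(294/T)^{3/4}\le250\sqrt N/T^{3/4}.$$
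If $T<147$, the asserted bound exceeds $3$. □

Rule (B) is the only place where an upper bound uses the condition $\|A_ix^*\|\le R$.

**Theorem 3.6** *For all $N,T\ge1$,*
$$\mathcal E_{\rm grad}(N,T,T)\le2\sqrt N/T,\qquad\mathcal E_{\rm ism}(N,T,\infty)\le64\sqrt N/T.$$

*Proof* Take $R=1$. If $A_i=\nabla f_i$, apply Lemma 2.4 to the mean of the $f_i$. All the differences $f_i(x)-f_i(x^*)$ are nonnegative, so each is at most $2N/T^2$. A projected gradient step from $x\in C$ lowers $f_i$ by at least $r_i(x)^2/2$. This proves the first bound.

For the second, let $A=\frac1N\sum_iA_i$ and $g=Ax^*$. Given $\lambda>0$ and $w\in H$, put
$$x=(I+\lambda A)^{-1}w,\qquad y=P_C(x-\lambda Ax),\qquad V_\lambda w=w+2(y-x).$$
The mapping $V_\lambda=(2P_C-I)(2(I+\lambda A)^{-1}-I)$ is nonexpansive and fixes $w^*=x^*+\lambda g$. Since $A$ is known, evaluating $V_\lambda$ costs one projection.

Run stages with $\lambda=1,2,4,\dots$. Each stage receives a point $x'$ with $\|Ax'-g\|\le1/\lambda$. In the first stage, $x'=0$. Apply Lemma 2.3 to $V_\lambda$ from $w_0=\lambda Ax'$, and compute the points $x,y$ that belong to $w=w_{16\lambda-1}$. This takes $16\lambda$ projections. Since $\|w_0-w^*\|\le2$,
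$$\|w-w^*\|\le2,\qquad\|x-y\|\le1/(8\lambda).$$

Let
$$D_i=\langle A_ix-A_ix^*,x-x^*\rangle+\langle A_ix^*,y-x^*\rangle,$$
where both terms are nonnegative. The mean of the $D_i$ is $D=\langle Ax,y-x^*\rangle+\langle Ax-g,x-y\rangle$. By (2), $\lambda\langle Ax,y-x^*\rangle\le\langle x-y,y-x^*\rangle$. Consequently,
$$\lambda D\le\langle x-y,\ y-x^*+\lambda(Ax-g)\rangle=\langle x-y,w-w^*\rangle-\|x-y\|^2\le\frac1{4\lambda}.$$
Thus $\|Ax-g\|\le\sqrt D\le1/(2\lambda)$, and $x$ can be passed to the next stage. By Lemma 2.5(iii),
$$r_i(y)^2\le\|A_iy-A_ix^*\|^2+2\langle A_ix^*,y-x^*\rangle\le2\|x-y\|^2+2D_i\le\frac1{32\lambda^2}+\frac N{2\lambda^2}\le\frac N{\lambda^2}.$$

The stages up to $\lambda$ take $16(2\lambda-1)$ projections in total. If $T\ge16$, the last stage that fits in the budget has $\lambda>T/64$, and we return its point $y$. If $T<16$, the asserted bound exceeds $3$. □

## 4 Application

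We first add the variational inclusions of [4]. Let $A_G$ be $\alpha$-inverse strongly monotone, let $M_A,M_B$ be maximal monotone, and let $\lambda_A,\lambda_B\in(0,2\alpha)$. The mappings
$$G_1=(I+\lambda_AM_A)^{-1}(I-\lambda_AA_G),\qquad G_2=(I+\lambda_BM_B)^{-1}(I-\lambda_BA_G)$$
are nonexpansive. Their common fixed points form the solution set $\Omega$ of the system $0\in A_Gx+M_Ax$, $0\in A_Gx+M_Bx$.

**Theorem 4.1** *Let $A_1,\dots,A_N\in\mathrm{ism}$, and suppose that some $x^*\in\Gamma\cap\Omega$ satisfies $\|x^*\|\le R$ and $\|A_ix^*\|\le R$ for all $i$. Let $147\le T\le N$ and $\varepsilon=250\sqrt N/T^{3/4}$. With at most $T$ projections onto $C$, $T$ rounds and $T$ evaluations of each $G_l$, one can find $x\in C$ such that*
$$r(x)\le\varepsilon R,\qquad\|x-G_lx\|\le\varepsilon^2R/6\quad(l=1,2).$$

*Proof* Take $R=1$ and add a third rule to Stage 3 of Theorem 3.5: if $\|x-G_lx\|>\delta$ for some $l$, replace $x$ by $P_C(\frac12x+\frac12G_lx)$. This lowers $\|x-x^*\|^2$ by at least $\frac14\|x-G_lx\|^2$ and changes no reference. It is therefore a large step, and the count of steps is unchanged. At termination, $r(x)\le\sqrt{6\delta}\le\varepsilon$ and $\|x-G_lx\|\le\delta\le\varepsilon^2/6$. □

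The lower bound of Theorem 3.2 also applies to this problem, since one may take $A_G=M_A=M_B=0$.

Next we consider the simultaneous minimization of convex functions, as in [4, Example 5.3]. For function values, the restriction $T\le N/8$ is not needed.

**Theorem 4.2** *Let $N\ge1$ and $T\ge\sqrt N$. Consider problems of size at most $R$ with $A_i=\nabla f_i\in\mathrm{grad}$. Among deterministic methods that know the $f_i$, use $T$ projections and always return a point of $C$, the optimal worst-case value of*
$$\max_i\Bigl(f_i(\hat x)-\min_Cf_i\Bigr),$$
*in unrestricted dimension, lies between $NR^2/(2\cdot126^2\,T^2)$ and $2NR^2/T^2$.*

*Proof* The upper bound was obtained in the proof of Theorem 3.6.

For the lower bound, repeat the construction of Theorem 3.3 with $\psi=e_j$ for some $j\in S$, and omit $d_\omega$ from $C_\omega$. The conditions $T\le N/8$ and $Z\psi=0$ were used only to include $d_\omega$. We again obtain two problems of size at most $126$ with the same answers, and now $\varepsilon=\sqrt N/T$.

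The $U$-components of $A_jx_1^*$ and $A_jx_{-1}^*$ differ by $2\varepsilon u_*$. Hence $\|A_j\hat x-A_jx^*_\omega\|\ge\varepsilon$ for one sign $\omega$. Since $\hat x\in C_\omega$, the standard inequality for convex functions with a $1$-Lipschitz gradient gives
$$f_j(\hat x)-f_j(x^*_\omega)\ge\langle A_jx^*_\omega,\hat x-x^*_\omega\rangle+\tfrac12\|A_j\hat x-A_jx^*_\omega\|^2\ge\varepsilon^2/2.$$
Rescaling from size $126$ to size $R$ completes the proof. □

Thus the factor $N$ that is lost by minimizing the equally weighted mean is unavoidable for deterministic methods.

## 5 Example

The following example compares scheme (1) with the optimal rate.

*Example 5.1* Let $N\ge2$ and $T\ge1$. Fix any positive weights $a_i$ with sum one, any $\lambda\in(0,1)$, and any nonnegative $\alpha_n,\beta_n,\gamma_n$ with sum one. There is a problem in the class grad, of size at most $R$ and with $C=H=\mathbb R^2$ and $G=I$, on which scheme (1) with $x_1=u=0$ satisfies
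$$r(x_n)\ge\frac R4\min\{1,\sqrt{N/T}\}\qquad(1\le n\le T+1).$$

*Solution.* Let $a_j$ be the smallest weight and let $k\ne j$. Put
$$\mu=\tfrac12\min\{1,\sqrt{N/T}\},\qquad h_\pm=\bigl(\mu,\pm\sqrt{1-\mu^2}\bigr),\qquad x^*=(R,0).$$
Define
$$A_jx=\langle h_+,x-x^*\rangle h_+,\qquad A_kx=\frac{a_j}{a_k}\langle h_-,x-x^*\rangle h_-,$$
and let the other mappings vanish. Then
$$\sum_ia_iA_ix=2a_j\operatorname{diag}(\mu^2,1-\mu^2)(x-x^*)$$
and $Q_n=H$.

It follows that $x_n=(R-s_n,0)$, where $s_1=R$ and
$$s_{n+1}=\alpha_nR+\beta_n(1-\theta+\theta^2)s_n+\gamma_ns_n,\qquad\theta=2\lambda a_j\mu^2\le\frac1{2T}.$$
By induction, $0\le s_n\le R$ and $s_{n+1}\ge(1-\theta)s_n$. Hence $s_n\ge R/2$ for $n\le T+1$. Finally, $r_j(x_n)=\mu s_n$, which gives the claim.

## 6 Conclusion

Let $\varepsilon$ be smaller than a suitable absolute constant. For normalized inverse strongly monotone problems of size at most $R$, scheme (1) needs $\Omega(N/\varepsilon^2)$ iterations in the worst case to reach $r\le\varepsilon R$. Once $N$ exceeds a constant multiple of $\varepsilon^{-4}$, the best deterministic method with the same oracle cost per iteration needs $\Theta((N/\varepsilon^2)^{2/3})$. In the same range, complete knowledge of the mappings lowers the number of projections to $\Theta((N/\varepsilon^2)^{1/2})$. For merely monotone Lipschitz mappings, more than $N/2$ projections are necessary.

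The oracle lower bounds concern deterministic methods and use spaces whose dimension grows with $N$ and the budget. We have not determined the optimal rates for randomized methods, or the optimal natural residual when $T$ is much larger than $N$.
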